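# Unseen Species with Multiplicity via a Single Contour Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Li showed that $n$ observations suffice to predict how many new symbols will occur at least $\mu$ times among $an$ further observations, for $a$ up to order $(\log n)/\mu$. We give a short proof of this theorem, for the same estimator and with explicit constants. One application of Cauchy's formula replaces their analysis with Bessel functions. Their accompanying lower bound, as stated, fails for large $\mu$. We determine the range of $\mu$ in which it holds and prove it throughout that range, without using lower bounds for support size estimation.

## 1 Introduction

Let $X^n$ and $Y^m$ be independent i.i.d. samples from an unknown discrete distribution $p$, and suppose that $a\triangleq m/n\ge1$. Write $N_x$ and $M_x$ for the counts of symbol $x$ in the two samples. For an integer $\mu\ge1$, the task is to predict
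$$U_\mu\triangleq\sum_x \mathbb 1_{N_x=0}\,\mathbb 1_{M_x\ge\mu}$$
from $X^n$. Since $0\le U_\mu\le m_\mu\triangleq m/\mu$, an estimator is judged by its worst-case normalized mean-square error,
$$\mathcal E^\mu_{n,a}(\hat U)\triangleq\sup_p\ \mathbb E\Big(\frac{\hat U-U_\mu}{m_\mu}\Big)^2 .$$

The case $\mu=1$ goes back to Fisher, Corbet and Williams [4]. If $\Phi_i$ counts the symbols with $N_x=i$, the estimator of Good and Toulmin [5] is $-\sum_{i\ge1}(-a)^i\Phi_i$. Its coefficients explode when $a>1$. Orlitsky, Suresh and Wu [8] damped them by tail probabilities and reached $a$ of order $\log n$. Hao and Li [6] extended this result to general $\mu$.

### 1.1 New results

Let $L\sim\mathrm{Poi}(r)$. The estimator of [6] is
$$\hat U_\mu\triangleq\sum_{i\ge1}s_i\Phi_i,\qquad s_i\triangleq-(-a)^i\sum_{j=0}^{\mu-1}(-1)^j\binom ij\Pr(L\ge i+j).$$
The smoothing rate $r$ is specified there to be of order $(\log n)/a$. Our main contribution is a short proof of the following theorem. Logarithms are natural.

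**Theorem 1.** *Fix $0<\kappa\le1/2$ and let $r=\kappa(\log n)/a$. If $1\le a\le\kappa(\log n)/(6\mu)$, then*
$$\mathcal E^\mu_{n,a}(\hat U_\mu)\le 50\,n^{-\kappa/(2a)}.$$

Taking $\kappa=1/2$ gives Theorem 1 of [6] with $c=1/12$ and $c_0=1/4$.

Theorem 2 of [6] asserts that every estimator has error $\gtrsim n^{-c_0'/a}$ whenever $a\ge\max\{1,c'(\log n)/\mu\}$. The argument given there treats $a\mu=c'\log n$, and the general statement needs an upper limit on $\mu$.

**Theorem 2.** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$, $a\ge1$ and $\mu\le m/8$, every estimator satisfies*
$$\mathcal E^\mu_{n,a}(\hat U)\ge e^{-C\beta},\qquad \beta\triangleq1+\frac{\mu+\log n}{a}.$$
*On the other hand, the zero estimator has $\mathcal E^\mu_{n,a}(0)\le2^{-(\mu-1)/a}$ for all $n$, $\mu$ and $a\ge1$.*

The first assertion gives a lower bound $\gtrsim n^{-O(1)/a}$ whenever $\mu=O(a+\log n)$. The second shows that this condition is necessary. For example, $a=1$ and $\mu=\lceil\log^2n\rceil$ contradict the unrestricted statement in [6]. Neither version of the lower bound excludes vanishing error for $(\log n)/\mu\ll a\ll\log n$, and we make no claim on that question.

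### 1.2 Related Work

**Unseen species problem** The only earlier proof of Theorem 1 that we know is that of [6]. It splits a Poisson tail into $\mu$ terms, approximating one by the method of [8] and the others by truncated Bessel integrals from [7]. Incomplete Gamma expansions turn these approximations into an auxiliary estimator. A further Bessel estimate then compares that estimator with $\hat U_\mu$.

We replace all of these steps by Lemmas 1 and 2, which treat $\hat U_\mu$ directly. The routine use of Steele's inequality and Poisson approximation follows [6]. Bounding the coefficients by a generating function of $L$ comes from [8].

**Functional estimation** For $\mu=1$, Polyanskiy and Wu [9] and Eriksson [3] obtained sharper rates by applying complex analysis to a dual optimization problem. Their estimators solve convex programs and differ from the one studied here.

The lower bounds in [6, 8] invoke the support size theorem of Wu and Yang [12]. Ours uses the method of moment matching, as developed in [12] and earlier work, but does not use that theorem.

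**Outline** Section 2 reduces Theorem 1 to the bias of one symbol with Poisson counts. Section 3 bounds the effect of smoothing on any entire function, and Section 4 applies this bound to finish the proof. The appendix proves Theorem 2 and is not needed for Theorem 1.

## 2 MSE Decomposition and Poisson Approximation

Put $s_0=0$ and $g(i,j)\triangleq s_i-\mathbb 1_{i=0}\mathbb 1_{j\ge\mu}$, so that
$$\hat U_\mu-U_\mu=\sum_xg(N_x,M_x).$$
At most $n+m$ terms are nonzero. Define
$$\varepsilon\triangleq2^\mu e^{-r/2},\qquad S\triangleq\varepsilon e^{ar}\ge1.$$
On the event $L\ge i+j$ we have $\binom ij a^i\le\binom Lj a^{L-j}$. Hence
$$|s_i|\le\mathbb E\sum_{j<\mu}\binom Lj a^{L-j}\le2^\mu\,\mathbb E\big(a+\tfrac12\big)^L=S,$$
and therefore $|g|\le S$.

**Variance** Steele's inequality [11] bounds the variance of a function $Z$ of i.i.d. observations by $\frac12\sum_k\mathbb E(Z-Z_k)^2$, where $Z_k$ is obtained by resampling observation $k$. Resampling affects at most two terms of our sum, each by at most $2S$. Thus
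$$\operatorname{Var}(\hat U_\mu-U_\mu)\le\tfrac12(n+m)(4S)^2\le16mS^2.\tag{1}$$

**Absolute bias** The total variation distance between $\mathrm{Bin}(k,q)$ and $\mathrm{Poi}(kq)$ is at most $q$ [1]. Replacing $N_x,M_x$ by independent $N'_x\sim\mathrm{Poi}(np_x)$ and $M'_x\sim\mathrm{Poi}(mp_x)$ therefore changes the mean of $g$ by at most $4Sp_x$. Summing over $x$ gives
$$|\mathbb E(\hat U_\mu-U_\mu)|\le4S+\sum_x|\mathbb E\,g(N'_x,M'_x)|.\tag{2}$$

## 3 Cauchy's Formula and Poisson Smoothing

The error caused by smoothing a power series is controlled by its values on one circle.

**Lemma 1.** *If $f(w)=\sum_{k\ge1}b_kw^k$ is entire, then*
$$\Big|f(1)-\sum_{k\ge1}b_k\Pr(L\ge k)\Big|\le e^{-r/2}\max_{|w-1|=1}\Big|\frac{f(w)}w\Big|.$$

*Proof.* For $k\ge1$, the probability $\Pr(L<k)$ is the coefficient of $z^{k-1}$ in $e^{r(z-1)}/(1-z)$. Cauchy's formula gives
$$\Pr(L<k)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}\frac{e^{r(z-1)}}{(1-z)z^k}\,dz,$$
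because the line can be closed by a large semicircle on its left, where the integrand is $O(|z|^{-2})$. Since $\sum_k|b_k|2^k<\infty$, we may sum under the integral:
$$\sum_{k\ge1}b_k\Pr(L<k)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}e^{r(z-1)}\,zf(1/z)\,\frac{dz}{z(1-z)}.$$
For $z=\frac12+\mathrm i\tau$, the exponential has modulus $e^{-r/2}$, and $w=1/z$ satisfies $|w-1|=1$. Finally, $z(1-z)=\frac14+\tau^2$ and $\int_{\mathbb R}d\tau/(\frac14+\tau^2)=2\pi$. $\square$

## 4 Bias Analysis and Proof of Theorem 1

**Lemma 2.** *If $N\sim\mathrm{Poi}(\lambda)$ and $M\sim\mathrm{Poi}(a\lambda)$ are independent, then $|\mathbb E\,g(N,M)|\le\varepsilon a\lambda$.*

*Proof.* Let $y=a\lambda$ and
$$f(w)\triangleq1-e^{-yw}\sum_{j<\mu}\frac{(yw^2)^j}{j!}=-\sum_{i\ge1}\frac{(-y)^i}{i!}\sum_{j<\mu}(-1)^j\binom ijw^{i+j}.$$
The first expression gives $f(1)=\Pr(M\ge\mu)$. In the second, replacing each $w^k$ by $\Pr(L\ge k)$ gives $\sum_is_i\lambda^i/i!$. So, if $b_k$ are the Taylor coefficients of $f$,
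$$\mathbb E\,g(N,M)=e^{-\lambda}\Big(\sum_{k\ge1}b_k\Pr(L\ge k)-f(1)\Big).$$

On the circle $|w-1|=1$ we have $|w|^2=2\operatorname{Re}w$. With $u=y\operatorname{Re}w\in[0,y|w|]$, this yields
$$|f(w)|\le|1-e^{-yw}|+\sum_{j=1}^{\mu-1}2^j\,\frac{e^{-u}u^j}{j!}\le y|w|+2^{\mu-1}(1-e^{-u})\le2^\mu y|w|.$$
Now apply Lemma 1. $\square$

*Proof of Theorem 1.* By (2) and Lemma 2, the absolute bias is at most $4S+\varepsilon m$. Together with (1), this bounds the mean-square error by $2\varepsilon^2m^2+48mS^2$. Thus, for every $r>0$,
$$\mathcal E^\mu_{n,a}(\hat U_\mu)\le\mu^24^\mu e^{-r}\Big(2+\frac{48e^{2ar}}m\Big).\tag{3}$$
The hypotheses give $e^{2ar}=n^{2\kappa}\le m$ and $\mu^24^\mu\le e^{3\mu}\le e^{r/2}$. The right side is therefore at most $50e^{-r/2}=50n^{-\kappa/(2a)}$. $\square$

For $a\ge2$, inequality (3) also covers the rate $r=\frac1{2a}\log\frac{n(a+1)^2}{a-1}$ used in the synthetic experiments of [6], since then $e^{2ar}/m\le9/2$.

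## A Lower Bounds

Define the polynomial
$$\phi(t)\triangleq\frac\mu{mt}(1-t)^n\Pr(\mathrm{Bin}(m,t)\ge\mu).$$
Then $\mathbb E\,U_\mu/m_\mu=\sum_xp_x\phi(p_x)$, and Markov's inequality gives $0\le\phi(t)\le(1-t)^n$ on $[0,1]$.

For the lower bound, take $n$ larger than a suitable absolute constant and $\mu\le m/8$. Put
$$d\triangleq\lceil2\log n\rceil,\qquad\ell\triangleq\frac d{8n}\le\frac12,\qquad\eta\triangleq\min_{\deg P<d}\ \max_{[0,\ell]}|\phi-P|.$$

We use three textbook facts.

* **Duality** [2]. The error $\eta$ is the maximum of $\sum_iw_i\phi(t_i)$ over distinct nodes $t_0,\dots,t_d\in[0,\ell]$ and real weights such that $\sum_i|w_i|=1$ and $\sum_iw_iP(t_i)=0$ whenever $\deg P<d$.
* **Bernstein's growth bound** [2]. A trigonometric polynomial of degree at most $k$ that is bounded by $B$ on $\mathbb R$ is bounded by $Be^{k|\operatorname{Im}\theta|}$ at $\theta\in\mathbb C$.
* **Two-constants theorem** [10], for a slit disc. There is an absolute $\gamma\in(0,1)$ such that every polynomial $H$ satisfies $|H(0)|\le(\max_{[2,3]}|H|)^\gamma(\max_{|z|\le4}|H|)^{1-\gamma}$.

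### A.1 From Prediction to Polynomial Approximation

**Lemma 3.** *If an estimator has worst-case error $\mathcal E$, then $\eta\le8\sqrt{\mathcal E}+3/n$.*

*Proof.* Let $\psi$ be $\hat U/m_\mu$ clipped to $[0,1]$, which does not increase the error. Fix nodes and weights as in the duality statement. It suffices to bound $\sum_iw_i\phi(t_i)$ when all $t_i>0$, since the nodes can be contracted slightly towards $\ell$.

For large $k$, let $T^\pm$ have $k$ i.i.d. entries, each equal to $t_i$ with probability $\max(\pm w_i,0)/(4kt_i)$ and to $0$ otherwise. Every function $F$ satisfies
$$\mathbb EF(T_1^+)-\mathbb EF(T_1^-)=\frac1{4k}\sum_iw_i\frac{F(t_i)-F(0)}{t_i}.\tag{4}$$
Each entry has mean $1/(8k)$, and $e^x\le1+2x$ on $[0,1]$. So a sum $W$ of at most $k$ independent entries, of either kind, satisfies
$$\mathbb E\big[\max(1,W)\mathbb 1_{W>1/2}\big]\le\mathbb Ee^{(W-1/2)/\ell}\le e^{-1/(4\ell)}\le n^{-2}.\tag{5}$$

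A vector $T$ with sum $W$ defines a distribution on $\{0,\dots,k\}$: symbol $j\ge1$ has mass $T_j/\max(1,W)$, and symbol $0$ has the rest. Let $G(T)$ be the mean of $\psi$ under this distribution. It differs from $\sum_jT_j\phi(T_j)$ by at most $\sqrt{\mathcal E}+2^{-n}$ if $W\le1/2$, and always by at most $\max(1,W)$. By (4) and (5),
$$\tfrac14\sum_iw_i\phi(t_i)\le\mathbb EG(T^+)-\mathbb EG(T^-)+2\sqrt{\mathcal E}+O(n^{-2}).\tag{6}$$

Now change $T^+$ into $T^-$ one entry at a time. At step $j$, condition on the other entries, and let $F(t)$ be the value of $G$ when entry $j$ is $t$. Raising this entry from $0$ to $t$ moves the distribution by at most $t$ in total variation. Hence $|F(t)-F(0)|\le nt$, and the sum in (4) has modulus at most $n$.

Except with probability $n^{-2}$, the other entries sum to at most $1/2$. In that case, generate the sample by marking each observation with probability $\ell$. A marked observation is $j$ with probability $t/\ell$ and $0$ otherwise. An unmarked observation has a law that does not depend on $t$.

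Given $b$ marks, the mean of $\psi$ is a polynomial $F_b(t)$ of degree at most $b$, and $|F_b(t)-F_b(0)|\le bt/\ell$. Terms with $b\le d$ contribute zero to (4). With $B\sim\mathrm{Bin}(n,\ell)$, the sum in (4) therefore has modulus at most
$$\ell^{-1}\mathbb E[B\,\mathbb 1_{B>d}]=n\Pr(\mathrm{Bin}(n-1,\ell)\ge d)\le n(e/8)^d\le1/n.$$
Each of the $k$ steps thus changes the mean of $G$ by at most $1/(2kn)$. Substituting into (6) proves the lemma. $\square$

### A.2 The Approximation Error

For $M\sim\mathrm{Bin}(m,v^2/m)$ with $v>0$, Chernoff's bound gives
$$\min\{\Pr(M\ge\mu),\Pr(M<\mu)\}\le e^{-(v-\sqrt\mu)^2}.\tag{7}$$
More precisely, it bounds the first probability if $v\le\sqrt\mu$ and the second if $v\ge\sqrt\mu$. Indeed, take $z=\sqrt\mu/v$ in $\mathbb Ez^{M-\mu}\le\exp(v^2(z-1)+\mu(1/z-1))$.

Choose $v_*>0$ so that both probabilities equal $1/2$, and put $t_*=v_*^2/m$. Then
$$|v_*-\sqrt\mu|\le1,\qquad t_*\le4\mu/m\le\tfrac12,\qquad(1-t_*)^n\ge e^{-2nt_*}\ge e^{-8\beta}.\tag{8}$$

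Fix an absolute constant $A\ge4$ with $\gamma A^2>90A+10$.

**Lemma 4.** *If $\beta\le(\log n)/(50A^2)$, then $\eta\ge e^{-2A^2\beta}$.*

*Proof.* Put $h=A\sqrt\beta$ and suppose that $\eta<e^{-2h^2}$. Let $P$ attain $\eta$, so that $|P|\le2$ on $[0,\ell]$. Set $V=\sqrt{m\ell}=\sqrt{ad/8}$ and
$$H(v)\triangleq(1-v^2/m)^n-\frac{v^2}\mu P(v^2/m).$$
We estimate $H$ on the disc $|v-v_*|\le4h$, where $|v|\le\sqrt\mu+5h$. The hypothesis forces $a\ge50A^2$, so on this disc
$$|v|^2/\mu\le36h^2,\qquad|v|^2/a\le3\beta,\qquad|v|\le V/2.$$

At real points of the disc, $H(v)$ differs from $(1-v^2/m)^n\Pr(M<\mu)$ by at most $36h^2\eta\le e^{-h^2}$. Hence (7) and (8) give
$$H(v_*)\ge\tfrac12e^{-8\beta}-e^{-h^2}\ge e^{-9\beta},\qquad\max_{[v_*+2h,\,v_*+3h]}|H|\le2e^{-h^2}.$$

At any point of the disc, put $\theta=\arcsin(v/V)$. Since $|\arcsin'z|\le2$ for $|z|\le1/2$, we have $|\operatorname{Im}\theta|\le8h/V$. Also $d/V=\sqrt{8d/a}\le5\sqrt\beta$. Bernstein's bound for $P(\ell\sin^2\theta)$, which has degree at most $2d$, gives $|P(v^2/m)|\le2e^{80A\beta}$. Therefore
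$$|H(v)|\le e^{3\beta}+72h^2e^{80A\beta}\le e^{90A\beta}.$$

The two-constants theorem, applied to $H(v_*+hz)$, now yields $e^{-9\beta}\le2e^{(90A-\gamma A^2)\beta}$. Since $\beta\ge1$, this contradicts the choice of $A$. $\square$

### A.3 Proof of Theorem 2

If $\beta\le(\log n)/(50A^2)$, Lemma 4 gives $\eta\ge e^{-2A^2\beta}\ge n^{-1/25}\ge6/n$. Lemma 3 then gives $\mathcal E\ge(\eta/16)^2\ge e^{-C\beta}$.

Otherwise $\beta>2$ for large $n$. Thus $a<\mu+\log n\le n\mu$, and so $m_\mu\le n^2$. Take $p=(t_*,1-t_*)$. By (8), the first symbol is absent from $X^n$ with probability at least $e^{-8\beta}$. Given this event, $U_\mu$ is a fair bit. Every estimator therefore has
$$\mathcal E\ge\tfrac14e^{-8\beta}n^{-4}\ge\tfrac14e^{-(8+200A^2)\beta}\ge e^{-C\beta}.$$

Finally, let $n$ and $\mu$ be arbitrary. Since $0\le U_\mu/m_\mu\le1$, the error of the zero estimator is at most $\sup_p\mathbb E\,U_\mu/m_\mu\le\max_{[0,1]}\phi$. For $M\sim\mathrm{Bin}(m,t)$,
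$$\mu\Pr(M\ge\mu)\le\mathbb E[M\,\mathbb 1_{M\ge\mu}]=mt\Pr(\mathrm{Bin}(m-1,t)\ge\mu-1).$$
Markov's inequality, applied to $(1+1/a)^{\mathrm{Bin}(m-1,t)}$, then gives
$$\phi(t)\le e^{-nt}e^{mt/a}(1+1/a)^{1-\mu}\le2^{-(\mu-1)/a}.\qquad\square$$
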